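\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\siw}{\mathcal{SIW}}
\newcommand{\Fb}{\bar F}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\scshape A short proof of the limit theorems for\\[3pt] Shrinkage Inverse-Wishart resampling}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
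\bigskip

\noindent{\bfseries Abstract.}
\citet{jiang} samples the \textit{Shrinkage Inverse-Wishart} ($\siw$) distribution by Sampling Importance Resampling (SIR), with or without clipping of the largest weights, and states a consistency theorem and a central limit theorem (CLT) for each version. We treat all four statements by one short argument. It expands the characteristic function of the estimator directly, and uses the law of large numbers and the CLT only for iid variables. Three of the statements are obtained unchanged. The fourth, the CLT with clipping, is false for some square-integrable test functions, already for $4\times4$ matrices. We prove it for exactly those functions for which it is true. They are described by one explicit condition, which all of Jiang's examples satisfy.

\section{Introduction}

The Inverse-Wishart prior pushes the eigenvalues of a covariance matrix apart. \citet{berger} counter this effect by dividing its density by a power $b$ of the product of the eigengaps. We are concerned with the case $b=1$.

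\begin{definition}
Let $S^K_{++}$ be the set of positive definite $K\times K$ matrices, and fix $\Psi\in S^K_{++}$ and $\nu>1$. The distribution $\pi=\siw(\nu,\Psi,1)$ on $S^K_{++}$ has density proportional to
\[
\frac{\exp\{-\frac12\tr(\Sigma^{-1}\Psi)\}}{|\Sigma|^{\nu}\prod_{i<j}|\lambda_i-\lambda_j|},
\]
where $\lambda_1,\dots,\lambda_K$ are the eigenvalues of $\Sigma$.
\end{definition}

\citet{jiang} replaces the Gibbs sampler of \citet{berger} by an SIR scheme. It draws $M$ matrices from a proposal, optionally clips the $T$ largest importance weights, and resamples $N$ matrices. Jiang's main theorems concern the average of a function $f$ over the output. Without clipping, Theorems 2.1 and 2.2 of that paper state consistency for $f\in L_1$ and a CLT for $f\in L_2$. With clipping, Theorems 2.3 and 2.4 state the same conclusions when $T=o(M)$ and $T=o(\sqrt M)$, respectively.

The results without clipping belong to the general theory of weighted samples; see \citet[Chapter 9]{cappe}, \citet{douc} and the earlier work of \citet{chopin}. The proofs of the CLT that we know split the error into a sampling part and a centered resampling part, apply a conditional limit theorem for triangular arrays to the latter, and then combine the two limits. Jiang follows this route, invoking six theorems of \citet{cappe}.

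In this paper we avoid the splitting and the triangular-array theory. Given the proposal samples, the output is iid from a weighted empirical measure $\hat\pi$. The characteristic function of the estimator is therefore
\begin{equation}\label{eq:idea}
\E\bigl[(1+z/N)^N\bigr],\qquad z=N\hat\pi\bigl(e^{iuf/N}-1\bigr).
\end{equation}
It is enough to find the limit law of the single random variable $z$. A first-order Taylor expansion gives consistency. After centering and rescaling $f$, a second-order expansion gives the CLT, for every relative speed of $M$ and $N$. This is the classical proof of the iid limit theorems, run with a random measure. Mixtures such as \eqref{eq:idea} are familiar from the study of exchangeable sequences \citep{blum}.

The clipping rule comes from \citet{koblents} and \citet{vazquez}. For bounded weights and bounded $f$, it moves the weighted average by $O(T/M)$ \citep{miguez}. Jiang's proof uses the same order for unbounded $f$, where it can fail. In fact, \emph{Jiang's Theorem 2.4 is false as stated}. We prove its conclusion under an additional condition on $f$, and show that the statement fails for every $f\in L_2$ that violates this condition. The condition involves the bias caused by truncating the weights at a fixed level, a quantity studied by \citet{ionides}. To pass to a random level we integrate an empirical process, as is customary for winsorized means \citep{shorack}.

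\paragraph{Organization of the paper.}
Section \ref{sec:methods} describes the sampler and states the two limit theorems, with examples. Section \ref{sec:eval} shows that the additional condition is necessary and gives an explicit counterexample. Appendix \ref{app:weight} computes the weights. Appendix \ref{app:main} contains the short proof of the limit theorems. It does not depend on Appendix \ref{app:eval}, which proves the results of Section \ref{sec:eval}.

\section{Methods}\label{sec:methods}

\subsection{Proposal and weights}

The proposal $\tau$ of \citet{jiang} is the law of $\Sigma=\Gamma\diag(\lambda_1,\dots,\lambda_K)\Gamma^\top$, generated in two steps.
\begin{enumerate}
\item Draw $\Gamma$ from the Haar measure on the orthogonal group $\mathcal O_K$. Put $q_i=\Gamma_i^\top\Psi\Gamma_i$, where $\Gamma_i$ is the $i$-th column of $\Gamma$.
\item Put $\lambda_i=q_i/(2\xi_i)$, where the $\xi_i$ are iid $\mathrm{Gamma}(\nu-1,1)$ and independent of $\Gamma$. Thus, given $\Gamma$, $\lambda_i$ is inverse-gamma with parameters $(\nu-1,q_i/2)$.
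\end{enumerate}
Jiang also sorts the eigenpairs, which leaves $\Sigma$ unchanged. The next formula is Jiang's weight, normalized to integrate to one.

\begin{prop}\label{prop:weight}
There is a constant $B>0$ such that
\begin{equation}\label{eq:weight}
w:=\frac{d\pi}{d\tau}=B\left(\frac{|\Psi|}{q_1\cdots q_K}\right)^{\nu-1}.
\end{equation}
The function $w$ is bounded away from zero, and its essential supremum is $B$.
\end{prop}

In particular $L_p(\pi)=L_p(\tau)$. We denote this space by $L_p$, and the norm of $L_p(\tau)$ by $\|\cdot\|_p$.

\begin{definition}
Let $1\le T\le M$ and $N\ge1$. Draw $\tilde\Sigma^{(1)},\dots,\tilde\Sigma^{(M)}$ independently from $\tau$, and let $w_{(T)}$ be the $T$-th largest of the weights $w_m=w(\tilde\Sigma^{(m)})$. Draw $\Sigma^{(1)},\dots,\Sigma^{(N)}$ with replacement from these matrices, with probabilities proportional to $\min(w_m,w_{(T)})$. The SIR estimator of $\pi(f)=\int f\,d\pi$ is
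\[
\hat\mu^{\mathrm{SIR}}_{M,T,N}(f)=\frac1N\sum_{n=1}^N f(\Sigma^{(n)}).
\]
\end{definition}

This is Jiang's Algorithm 3, where $T$ is written $M_T$. For $T=1$ no weight is changed, and we recover Jiang's Algorithm 2.

\subsection{Convergence of the estimators}

Consider sizes $(M_l,T_l,N_l)$ with $M_l,N_l\to\infty$ as $l\to\infty$. We omit the index $l$ from the sizes and write $\hat\mu_l$ for the estimator.

\begin{theorem}\label{thm:lln}
If $f\in L_1$ and $T/M\to0$, then $\hat\mu_l(f)\toP\pi(f)$.
\end{theorem}

This contains Theorems 2.1 and 2.3 of \citet{jiang}. For the CLT we must measure what clipping removes. For $0\le c\le B$, put
\[
\Fb(c)=\tau(w>c),\qquad \beta_f(c)=\tau\bigl((w-c)_+f\bigr).
\]
Since $\Fb(c)>0$ for $c<B$, we may define
\[
\kappa(f)=\sup_{0\le c<B}\frac{|\beta_f(c)|}{\Fb(c)}
=\sup_{0\le c<B}\bigl|\E_\tau[(w-c)f\mid w>c]\bigr|.
\]
Thus $\kappa(f)<\infty$ means that the mean loss per clipped sample is bounded, whatever the clipping level.

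\begin{theorem}\label{thm:clt}
Let $f\in L_2$ and $M/N\to\alpha\in[0,\infty]$. Assume that either
\begin{enumerate}
\item[(a)] $T=1$, or
\item[(b)] $T/\sqrt M\to0$ and $\kappa(f)<\infty$.
\end{enumerate}
Put $r_l=\sqrt M$ if $\alpha<1$, and $r_l=\sqrt N$ if $\alpha\ge1$. Then
\[
r_l\bigl(\hat\mu_l(f)-\pi(f)\bigr)\toD\mathcal N\bigl(0,\tilde\sigma^2(f)\bigr),
\]
where $\tilde\sigma^2(f)=\min(1,\alpha)\,\V_\pi(f)+\min(1,\alpha^{-1})\,\V_\tau\{w[f-\pi(f)]\}$.
\end{theorem}

Case (a) is Theorem 2.2 of \citet{jiang}. Case (b) is Theorem 2.4 of that paper with the condition $\kappa(f)<\infty$ added.

The condition is easy to check in applications. Suppose that $|f(\Sigma)|\le H(\xi_1,\dots,\xi_K)$ with $\E H^2<\infty$. Then $f\in L_2$ and $\kappa(f)\le B\,\E H$, because the $\xi_i$ are independent of $w$. Each $q_i$ lies between the extreme eigenvalues of $\Psi$, so this criterion covers Jiang's five examples, as follows. Here $C$ denotes a constant.

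\begin{exmp}[Matrix entry, trace and determinant]
We have $|\Sigma_{ij}|\le\tr\Sigma\le C\sum_k\xi_k^{-1}$ and $|\Sigma|\le C\prod_k\xi_k^{-1}$. Both bounds are square integrable when $\nu>3$.
\end{exmp}

\begin{exmp}[Inverse square root of the determinant, Gaussian likelihood]
These functions are at most a constant times $|\Sigma|^{-n/2}$ for some $n\ge1$, and $|\Sigma|^{-n/2}\le C\prod_k\xi_k^{n/2}$. This bound is square integrable for every $\nu>1$.
\end{exmp}

\section{Evaluation of the clipping condition}\label{sec:eval}

The proofs of Lemmas C.1 and C.2 in \citet{jiang} rely on the inequality
\[
\E\sum_{m:\,w_m>w_{(T)}}|f(\tilde\Sigma^{(m)})|\le T\,\tau(|f|).
\]
It does not hold in general, because the samples selected for their large weights no longer have law $\tau$. Theorem \ref{thm:lln} shows that consistency survives. For the CLT, the condition in Theorem \ref{thm:clt}(b) is necessary.

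\begin{theorem}\label{thm:necessary}
Let $f\in L_2$ and $\kappa(f)=\infty$. There are sizes with $N=M$, $T\to\infty$ and $T/\sqrt M\to0$ for which $\sqrt M\,|\hat\mu_l(f)-\pi(f)|\toP\infty$.
\end{theorem}

Hence Jiang's Theorem 2.4 is true for a given $f\in L_2$ if and only if $\kappa(f)<\infty$. Whether any function is excluded depends on the eigenvalues $\psi_1,\dots,\psi_K$ of $\Psi$, through
\[
d=\#\{(i,j):i<j,\ \psi_i\ne\psi_j\}.
\]
If $d=0$, then $w\equiv1$ and $\kappa$ is finite on $L_2$.

\begin{theorem}\label{thm:dimension}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $f\in L_p$ with $p=\max(2,d/2)$, then $\kappa(f)<\infty$.
\item[(ii)] Theorem \ref{thm:clt} remains true with (b) replaced by $T=o(M^{4/(d+4)})$.
\item[(iii)] If $d\ge5$ and $4/(d+4)<\theta<1/2$, there is $f\in L_2$ such that, for $N=M$ and $T=\lceil M^\theta\rceil$,
\[
\sqrt M\bigl(\hat\mu_l(f)-\pi(f)\bigr)\toP-\infty.
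\]
\end{enumerate}
\end{theorem}

So Jiang's Theorem 2.4 holds on all of $L_2$ exactly when $d\le4$, which includes every $\Psi$ with $K\le3$. For larger $d$, one can keep all of $L_2$ by clipping fewer weights, and the exponent $4/(d+4)$ cannot be increased.

\begin{exmp}[Counterexample]\label{ex:counter}
Take $K=4$, $\nu=2$, $\Psi=\diag(1,2,3,4)$, $N=M$ and $T=\lceil M^{0.45}\rceil$. With $\Gamma_i$ the unit eigenvectors of $\Sigma$, define almost everywhere
\[
f(\Sigma)=\Bigl(1-\frac{24}{\prod_{i=1}^4\Gamma_i^\top\Psi\Gamma_i}\Bigr)^{-4/3}.
\]
Then $f\in L_2$, but $\sqrt M(\hat\mu_l(f)-\pi(f))\toP-\infty$.
\end{exmp}

\section{Conclusion}

Consistency and asymptotic normality of the SIR sampler for $\siw$ both follow from a Taylor expansion in \eqref{eq:idea}. At the scale of the CLT, clipping contributes only the bias $\beta$ evaluated at the clipping level. This bias is negligible for all clipping sizes $o(\sqrt M)$ exactly when $\kappa(f)<\infty$. The condition excludes some square-integrable functions, but none of the examples in \citet{jiang}.

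\appendix

\section{Proof of Proposition \ref{prop:weight}}\label{app:weight}

\begin{proof}
We use the Jacobian of the eigen-decomposition \citep[Section 3.2]{muirhead}: up to a constant, Lebesgue measure on $S^K_{++}$ is the image of $\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\,d\Gamma$ on $(0,\infty)^K\times\mathcal O_K$ under the map $(\lambda,\Gamma)\mapsto\Gamma\diag(\lambda)\Gamma^\top$. Up to constants, $\pi$ and $\tau$ are then the images of
\[
\prod_i\lambda_i^{-\nu}e^{-q_i/(2\lambda_i)}\,d\lambda\,d\Gamma
\qquad\text{and}\qquad
\prod_iq_i^{\nu-1}\lambda_i^{-\nu}e^{-q_i/(2\lambda_i)}\,d\lambda\,d\Gamma.
\]
Their ratio $\prod_iq_i^{1-\nu}$ does not depend on the order or signs of the columns of $\Gamma$. It is thus a function of $\Sigma$ outside the null set of matrices with a repeated eigenvalue, and \eqref{eq:weight} follows. This function is continuous and positive on the compact group $\mathcal O_K$. Hadamard's inequality for $\Gamma^\top\Psi\Gamma$ gives $|\Psi|\le\prod_iq_i$, with equality exactly when that matrix is diagonal. Hence $\max w=B$. This maximum is the essential supremum because Haar measure has full support.
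\end{proof}

\section{Proofs of Theorems \ref{thm:lln} and \ref{thm:clt}}\label{app:main}

Write $c_l=w_{(T)}$ for the clipping level, and put
\[
w'=\min(w,c_l),\qquad
\tau_l(h)=\frac1M\sum_{m=1}^Mh(\tilde\Sigma^{(m)}),\qquad
\hat\pi_l(h)=\frac{\tau_l(w'h)}{\tau_l(w')}.
\]
Given the proposal samples, the $\Sigma^{(n)}$ are iid with law $\hat\pi_l$. Throughout this appendix, $T/M\to0$.

\subsection{The importance sampling estimators with clipping}

\begin{lemma}\label{lem:lln}
Let $h_l,h$ be nonrandom complex functions with $h_l\to h$ in $L_1$. Then $\tau_l(w'h_l)\toP\pi(h)$. In particular, $\tau_l(w')\toP1$ and $\hat\pi_l(h_l)\toP\pi(h)$.
\end{lemma}

\begin{proof}
We have $0\le w'\le w\le B$, and $w'\ne w$ at fewer than $T$ samples. So for every $L>0$,
\[
\E\bigl|\tau_l(w'h_l)-\tau_l(wh)\bigr|
\le B\Bigl\{\|h_l-h\|_1+\frac{LT}{M}+\tau\bigl(|h|\bone_{\{|h|>L\}}\bigr)\Bigr\}.
\]
Let $l\to\infty$ and then $L\to\infty$. Finally, $\tau_l(wh)\toP\pi(h)$ by the law of large numbers.
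\end{proof}

\begin{lemma}\label{lem:clip}
We have $\E\Fb(c_l)\le T/M$. For every $g\in L_2$,
\begin{equation}\label{eq:clip}
\sqrt M\,\bigl\{\tau_l\bigl((w-w')g\bigr)-\beta_g(c_l)\bigr\}\toP0.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(u)=\inf\{c:\Fb(c)\le u\}$. By the quantile transform, $c_l$ has the law of $Q(U_l)$, where $U_l$ is the $T$-th smallest of $M$ independent uniform variables on $(0,1)$. Since $\Fb(Q(u))\le u$, we get $\E\Fb(c_l)\le\E U_l=T/(M+1)$. As $\Fb$ is nonincreasing and positive below $B$, it follows that $c_l\toP B$.

Put $G_l(t)=\sqrt M(\tau_l-\tau)(g\bone_{\{w>t\}})$, so that $\E G_l(t)^2\le\|g\|_2^2$. Because $(w-c)_+=\int_c^B\bone_{\{w>t\}}\,dt$, the left side of \eqref{eq:clip} equals $\int_{c_l}^BG_l(t)\,dt$. By the Cauchy--Schwarz inequality, its square is at most
\[
(B-c_l)\int_0^BG_l(t)^2\,dt=o_P(1)\,O_P(1).\qedhere
\]
\end{proof}

\subsection{The sampling importance resampling estimators}

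\begin{lemma}\label{lem:cf}
Let $\varphi_l$ be real functions, and put $z_l=N\hat\pi_l(e^{i\varphi_l/N}-1)$. If $z_l\toD z$ in $\mathbb C$, then $\E e^{i\hat\mu_l(\varphi_l)}\to\E e^z$.
\end{lemma}

\begin{proof}
The conditional expectation of $e^{i\hat\mu_l(\varphi_l)}$ given the proposal samples is $(1+z_l/N)^N$. It converges in distribution to $e^z$, because $(1+\zeta/N)^N\to e^\zeta$ uniformly on compact sets. Its modulus is at most one, so its mean converges too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
Fix a real $u$ and take $\varphi_l=uf$. The functions $N(e^{iuf/N}-1)$ tend pointwise to $iuf$ and are dominated by $|uf|$, so they converge in $L_1$. Lemma \ref{lem:lln} gives $z_l\toP iu\pi(f)$, and Lemma \ref{lem:cf} gives $\E e^{iu\hat\mu_l(f)}\to e^{iu\pi(f)}$. By L\'evy's continuity theorem, $\hat\mu_l(f)$ tends to the constant $\pi(f)$ in distribution, hence in probability.
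\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $g=f-\pi(f)$. First,
\begin{equation}\label{eq:negligible}
\sqrt M\,\tau_l\bigl((w-w')g\bigr)\toP0.
\end{equation}
In case (a) the left side is zero. In case (b) we have $\kappa(g)\le\kappa(f)+B|\pi(f)|<\infty$, and \eqref{eq:negligible} follows from Lemma \ref{lem:clip}, since
\[
\sqrt M\,\E|\beta_g(c_l)|\le\kappa(g)\sqrt M\,\E\Fb(c_l)\le\kappa(g)\,T/\sqrt M\to0.
\]
The function $wg$ is centered and square integrable under $\tau$. The iid CLT, \eqref{eq:negligible} and $\tau_l(w')\toP1$ therefore give
\[
\sqrt M\,\hat\pi_l(g)\toD Z\sim\mathcal N\bigl(0,\V_\tau(wg)\bigr).
\]

Now fix a real $u$ and take $\varphi_l=ur_lg$. Then
\[
z_l=iur_l\hat\pi_l(g)+\hat\pi_l(h_l),\qquad h_l=N\bigl(e^{iur_lg/N}-1-iur_lg/N\bigr).
\]
Note that $r_l^2/M\to a_1:=\min(1,\alpha^{-1})$, $r_l^2/N\to a_2:=\min(1,\alpha)$ and $r_l/N\to0$. By Taylor's formula, $h_l\to-a_2u^2g^2/2$ pointwise and $|h_l|\le(r_l^2/N)u^2g^2/2$. The convergence thus holds in $L_1$, and Lemma \ref{lem:lln} and Slutsky's lemma give
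\[
z_l\toD iu\sqrt{a_1}\,Z-\tfrac12a_2u^2\,\V_\pi(f).
\]
By Lemma \ref{lem:cf},
\[
\E e^{iur_l\hat\mu_l(g)}\to\exp\bigl\{-\tfrac12u^2\bigl(a_1\V_\tau(wg)+a_2\V_\pi(f)\bigr)\bigr\}=e^{-u^2\tilde\sigma^2(f)/2}.
\]
L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:eval}}\label{app:eval}

We keep the notation of Appendix \ref{app:main}. We assume $d\ge1$, as we may also in Theorem \ref{thm:necessary}, because $\kappa$ is finite on $L_2$ when $d=0$. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

\subsection{The weight near its maximum}

\begin{lemma}\label{lem:tail}
For some $s_0>0$, the law of $B-w$ under $\tau$, restricted to $[0,s_0)$, has a density $\asymp s^{d/2-1}$. Consequently,
\begin{align}
\Fb(c)&\asymp(B-c)^{d/2},&&0\le c<B,\label{eq:tail}\\
|c-c'|&\le C\,\bigl|\log\Fb(c)-\log\Fb(c')\bigr|,&&B-s_0<c,c'<B.\label{eq:hazard}
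\end{align}
\end{lemma}

\begin{proof}
The matrix $A=\Gamma^\top\Psi\Gamma$ ranges over a compact manifold $\mathcal A$, on which $\mathcal O_K$ acts transitively by isometries. Its law is invariant, and is therefore the normalized volume measure. Let $R_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$. By \eqref{eq:weight}, $w=B(\det R)^{\nu-1}$. This is a smooth function on $\mathcal A$, equal to $B$ exactly at the finitely many diagonal matrices of $\mathcal A$.

Let $D$ be one of them, and label the eigenvalues so that $D=\diag(\psi_1,\dots,\psi_K)$. The tangent vectors at $D$ are the matrices $V=D\Omega-\Omega D$ with $\Omega$ skew-symmetric, that is, $V_{ij}=(\psi_i-\psi_j)\Omega_{ij}$. They have zero diagonal and form a space of dimension $d$. Since $R$ has unit diagonal, $\det R=1-\sum_{i<j}R_{ij}^2+O(\|R-I_K\|^3)$. Along a curve $A=D+\varepsilon V+O(\varepsilon^2)$ in $\mathcal A$, this gives
\[
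B-w=B(\nu-1)\,\varepsilon^2\sum_{i<j}\frac{V_{ij}^2}{\psi_i\psi_j}+O(|\varepsilon|^3).
\]
So $B-w$ has a nondegenerate minimum at $D$. By the Morse lemma \citep[Lemma 2.2]{milnor}, there are smooth local coordinates $x\in\mathbb R^d$ around $D$ in which $B-w=|x|^2$.

By compactness, for small $s_0$ the set $\{B-w<s_0\}$ is a finite disjoint union of such coordinate balls, and on each ball the law of $A$ has a density $\asymp1$. Polar coordinates give the first claim. Integration gives \eqref{eq:tail} for $c>B-s_0$, and for smaller $c$ both sides of \eqref{eq:tail} are $\asymp1$. Finally, $-(\log\Fb)'(c)\asymp(B-c)^{-1}\ge s_0^{-1}$ on $(B-s_0,B)$, which gives \eqref{eq:hazard}.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $f\in L_2$, $N=M$, $T\to\infty$ and $T/\sqrt M\to0$. Then
\begin{align}
\Fb(c_l)&=\frac TM\bigl(1+O_P(T^{-1/2})\bigr),\label{eq:level}\\
\sqrt M\bigl(\hat\mu_l(f)-\pi(f)\bigr)&=-\bigl(1+o_P(1)\bigr)\sqrt M\,\beta_f(c_l)+O_P(1).\label{eq:expansion}
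\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tail}, $\Fb(Q(u))=u$ for all small $u$. The order statistic $U_l$ has mean $T/(M+1)$ and variance at most $T/M^2$. This proves \eqref{eq:level}.

Let $g=f-\pi(f)$. Given the proposal samples, $\sqrt M(\hat\mu_l(g)-\hat\pi_l(g))$ is centered, with variance at most $\hat\pi_l(g^2)$. It is therefore $O_P(1)$, by Lemma \ref{lem:lln} and Chebyshev's inequality. By Lemma \ref{lem:clip},
\[
\sqrt M\,\hat\pi_l(g)=\frac{\sqrt M\,\tau_l(wg)-\sqrt M\,\beta_g(c_l)+o_P(1)}{\tau_l(w')}.
\]
Here $\sqrt M\,\tau_l(wg)=O_P(1)$, $\tau_l(w')\toP1$, and $|\beta_g(c_l)-\beta_f(c_l)|\le B|\pi(f)|\Fb(c_l)=o_P(M^{-1/2})$. This proves \eqref{eq:expansion}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:necessary} and \ref{thm:dimension}}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Choose levels $y_l\in[0,B)$ such that $k_l:=|\beta_f(y_l)|/\delta_l\to\infty$, where $\delta_l=\Fb(y_l)$. The Cauchy--Schwarz inequality gives $k_l\le B\|f\|_2\,\delta_l^{-1/2}$. Hence $\delta_l\to0$, $y_l\to B$ and $k_l\delta_l\to0$. Set
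\[
M=N=\bigl\lceil1/(k_l\delta_l^2)\bigr\rceil,\qquad T=\lceil M\delta_l\rceil.
\]
Then
\[
T\sim\frac1{k_l\delta_l}\to\infty,\qquad
\frac T{\sqrt M}\sim k_l^{-1/2}\to0,\qquad
\sqrt M\,|\beta_f(y_l)|\sim k_l^{1/2}\to\infty.
\]
By \eqref{eq:level}, $\Fb(c_l)=\delta_l(1+O_P(T^{-1/2}))$, so \eqref{eq:hazard} gives $c_l-y_l=O_P(T^{-1/2})$. Since $\beta_f(c)=\int_c^B\tau(f\bone_{\{w>t\}})\,dt$, the Cauchy--Schwarz inequality yields
\[
|\beta_f(c_l)-\beta_f(y_l)|\le|c_l-y_l|\,\|f\|_2\max\{\Fb(c_l),\delta_l\}^{1/2}
=O_P\bigl(\sqrt{\delta_l/T}\bigr)=O_P(M^{-1/2}).
\]
Thus $\sqrt M\,|\beta_f(c_l)|\toP\infty$, and \eqref{eq:expansion} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
For $h\in L_p$, H\"older's inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:holder}
|\beta_h(c)|\le(B-c)\,\|h\|_p\,\Fb(c)^{1-1/p}\le C\|h\|_p\,\Fb(c)^{1-1/p+2/d}.
\end{equation}

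(i) When $p\ge d/2$, the last exponent is at least one.

(ii) Apply \eqref{eq:holder} to $g=f-\pi(f)$ with $p=2$. Since $\Fb(c_l)=O_P(T/M)$ by Lemma \ref{lem:clip},
\[
\sqrt M\,\beta_g(c_l)=O_P\bigl(\sqrt M\,(T/M)^{(d+4)/(2d)}\bigr)=o_P(1).
\]
With \eqref{eq:clip}, this proves \eqref{eq:negligible}. The rest of the proof of Theorem \ref{thm:clt} is unchanged.

(iii) For $0<\gamma<d/4$, let $f=(B-w)^{-\gamma}$, with $f=0$ on the null set $\{w=B\}$. Then $f\in L_2$ by Lemma \ref{lem:tail}, because $s^{d/2-1-2\gamma}$ is integrable at zero. For $c=B-2s\in[0,B)$, we have $(w-c)f\ge s^{1-\gamma}$ on $\{B-s<w<B\}$. So \eqref{eq:tail} gives
\[
\beta_f(c)\ge s^{1-\gamma}\Fb(B-s)\asymp\Fb(c)^{\eta},\qquad\eta=1+\frac{2(1-\gamma)}d.
\]
By Lemma \ref{lem:expansion}, $\sqrt M(\hat\mu_l(f)-\pi(f))\toP-\infty$ whenever $(1-\theta)\eta<1/2$. This inequality holds for $\gamma$ close to $d/4$, since $1-\theta<d/(d+4)$ and $\eta\to(d+4)/(2d)$ as $\gamma\to d/4$.
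\end{proof}

Up to a positive factor in $f$, Example \ref{ex:counter} is the case $d=6$, $\gamma=4/3$, $\theta=0.45$ of this construction. There $\gamma<d/4$, $\eta=8/9$ and $(1-\theta)\eta=22/45<1/2$.

\end{document}
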